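# MAT Learning of C-Deterministic Grammars Requires Hardest Context-free Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which conjectures are needed to learn context-deterministic (c-deterministic) grammars. Shirakawa and Yokomori learn these grammars, in Chomsky normal form, in polynomial time from membership queries and equivalence queries on arbitrary context-free grammars. We show that, up to inverse morphism, all of this freedom is needed. Take any algorithm that learns the class over a binary alphabet from these queries alone, however slowly. For every $t$ there is a finite target on which it conjectures $t$ different *hardest* context-free languages in Greibach's sense. Hence a family closed under inverse morphisms can hold its conjectures only if it holds every $\lambda$-free context-free language. The proof shows that every recursively enumerable set of context-free grammars covering the class contains a grammar for a hardest language. We also show that inverse morphisms cannot be replaced by derivatives, and that an oracle lets a learner avoid hardest conjectures exactly when it decides the halting problem.

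## 1. Introduction

A problem of grammatical inference involves two families of languages: the targets, which the learner must identify, and the conjectures, which it may propose along the way. Enlarging the second family often simplifies learning. It also has a price, since the conjectures are the grammars that must be parsed and judged. We ask how large the second family has to be.

In Ref. 1), Angluin learned regular languages from a *minimally adequate teacher* (MAT), who answers membership and equivalence queries. Ishizaka allowed conjectures outside the target class in Ref. 10). With such an extended teacher, Shirakawa and Yokomori gave a polynomial-time algorithm LA for c-deterministic grammars in Chomsky normal form (Ref. 17)). They point out that their teacher must accept arbitrary context-free grammars in that form. Clark's algorithm for congruential grammars also uses an extended teacher (Ref. 3)), and Kanazawa and Kappé ask whether this can be avoided there (Ref. 12)). For c-deterministic grammars, one might hope at least for an intermediate family of conjectures, such as the unambiguous languages.

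In this paper, we rule out every intermediate family that is closed under inverse morphisms. A context-free language is *hardest* if every $\lambda$-free context-free language is an inverse morphic image of it. No c-deterministic language is hardest. Nevertheless, every MAT learner for the class whose conjectures are context-free grammars proposes arbitrarily many hardest languages, on suitable finite targets. This holds even if the teacher returns least counterexamples and the learner need only succeed on an unambiguous subclass.

The negative results we know of are of different kinds. Angluin and Kharitonov exclude polynomial-time learning of all context-free grammars under cryptographic assumptions (Ref. 2)). Kalociński and Steifer construct, by diagonalization, a class with a computable online learner but no computable proper one (Ref. 11)). Like them, we use the standard step of enumerating a learner's conjectures. Our bound is unconditional, and it is attained by LA.

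The idea is to label the rules of an arbitrary grammar with two kinds of *tags*, which are distinguishable exactly when an instance of Post's correspondence problem has no solution. Such pairs of languages are classical in the study of ambiguity (Ref. 5)), and arguments from non-enumerability are familiar from Hartmanis's work on succinctness (Ref. 8)). For example, let $T_0$ and $T_1$ generate the two kinds of tags, and consider

$$S\to T_0AT_0\mid T_1BT_1,\qquad A\to aAb\mid c,\qquad B\to aBbb\mid c.$$

If no tag is of both kinds, the context tells $A$ from $B$. If a tag $u$ is of both kinds, the strings between two copies of $u$ form the union of the two languages. We arrange that one common tag erases all rule labels at once, and so exposes any prescribed context-free language.

The difficulty is that a learner need not propose our grammar. It may propose some other grammar, equivalent to ours only if the instance has no solution. We show that this cannot happen: when there is no solution, every equivalent grammar has a finite certificate of equivalence, whose validity does not depend on the absence of solutions. The certificates rest on a theorem of Knuth (Ref. 14)). Hopcroft gave an early example of an unbounded language for which equivalence can be tested (Ref. 9)).

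Section 2 fixes notation and states the results we use. Section 3 introduces the subclass from which the targets are drawn. Section 4.1 gives the construction, and Section 4.2 proves the main theorems. Section 5 treats particular families of conjectures and the limits of the lower bound.

## 2. Preliminaries

### 2.1 Definitions and Notation

We use the standard effective closure properties of context-free languages (CFLs) without comment. The empty string is $\lambda$, the length of $w$ is $\lg(w)$, and its reversal is $w^R$. A *derivative* of $L$ is a language $x\backslash L/z=\{y\mid xyz\in L\}$. We omit $x$ or $z$ when it is empty.

In a context-free grammar (CFG), $L(\alpha)$ is the set of terminal strings derived from $\alpha$. Derivations need not be leftmost. A grammar is in *Chomsky normal form* (CNF) if all rules have the form $A\to BC$ or $A\to a$. A $\lambda$-free grammar $G$ with start symbol $S$ is *c-deterministic* if

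$$L(A)=(x\backslash L(G)/z)-\{\lambda\}$$

whenever $S\Rightarrow^*xAz$ for terminal strings $x,z$. Its language is then also called c-deterministic. Let $\mathcal D$ be the class of nonempty languages over $\{0,1\}$ that have c-deterministic grammars in CNF.

We write $K\preceq L$ if $K=\varphi^{-1}(L)$ for some morphism $\varphi$. This relation is transitive. A CFL $L$ is *hardest* if $K\preceq L$ for every $\lambda$-free CFL $K$.

**Proposition 1** (Ref. 7)) *There is a $\lambda$-free hardest CFL.* □

**Proposition 2** (Ref. 15)) *Every $\lambda$-free CFL has a grammar in which each right-hand side begins and ends with a terminal. A right-hand side may be a single terminal.* □

A *parenthesis grammar* has two special terminals $[$ and $]$, and each rule has the form $A\to[\gamma]$, where $\gamma$ contains neither of them.

**Proposition 3** (Ref. 14)) *Given an arbitrary CFG and a parenthesis grammar, it is decidable whether they generate the same language.* □

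An *instance* is a pair $I=(g_0,g_1)$ of injective morphisms $X^*\to Y^*$. A *solution* is a string $w\in X^+$ with $g_0(w)=g_1(w)$.

**Proposition 4** (Refs. 13), 16)) *The halting problem reduces to the problem of whether an instance has a solution.* □

The solvable instances are recursively enumerable (r.e.), so the unsolvable ones are not.

### 2.2 MAT Learning

A *learner* is a deterministic algorithm that asks about a target $L\subseteq\{0,1\}^*$. A *membership query* asks whether a string is in $L$. An *equivalence query* presents a CFG $H$, called a *conjecture*. The teacher accepts if $L(H)=L$, and otherwise returns a string on which the two languages differ.

As in Ref. 17), the learner receives no other information. In particular, it has no bound on the size of the target. A final output counts as a conjecture.

Our teacher always returns the least counterexample in length-lexicographic order, so each target determines one *run*. A learner *learns* a class if its run on each member reaches a correct conjecture. We put no bound on time, on the number of queries, or on the size of conjectures. LA learns $\mathcal D$ in this sense.

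## 3. Bifix Grammars and Languages

Two languages are *left-apart* if no string of either is a prefix of a string of the other. They are *right-apart* if the same holds for suffixes. Here a string counts as a prefix and a suffix of itself.

The *head* of a rule $A\to BC$ is $L(B)$, and its *tail* is $L(C)$. The head and tail of $A\to a$ are both $\{a\}$. A CNF grammar is *bifix* if any two different rules with the same left-hand side have left-apart heads and right-apart tails. Let $\mathcal B$ be the class of nonempty languages over $\{0,1\}$ generated by bifix grammars.

**Lemma 5** *Every bifix grammar is unambiguous and c-deterministic. In particular, $\mathcal B\subseteq\mathcal D$.*

*Proof.* Consider two derivation trees with the same root label, one yield being a prefix of the other. We show by induction on the longer yield that the trees are equal. The longer yield begins with a string from the head of each root rule, so the root rules coincide. If this rule is terminal, we are done. Otherwise the induction hypothesis applies first to the left subtrees and then to the right subtrees. Thus the grammar is unambiguous and each $L(A)$ is prefix-free.

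Now let $A\to BC$ be a rule, $u\in L(B)$, and $uy\in L(A)$. By the condition on heads, a tree for $uy$ starts with this rule. Since $L(B)$ is prefix-free, its left subtree yields $u$, and so $y\in L(C)$. Together with the symmetric argument, this gives

$$u\backslash L(A)=L(C)\quad(u\in L(B)),\qquad L(A)/v=L(B)\quad(v\in L(C)).$$

If $S\Rightarrow^*xAz$, apply these identities along the path from the root to $A$. The result is $x\backslash L(S)/z=L(A)$. □

*Note.* The displayed identities survive deleting useless symbols and merging nonterminals with equal languages. So the members of $\mathcal B$ also have c-deterministic CNF grammars that are reduced in the sense of Ref. 17).

**Lemma 6** *For every $L\in\mathcal B$ and every $n$, some nonrecursive bifix grammar generates a nonempty language agreeing with $L$ on all strings of length at most $n$.*

*Proof.* We may assume that $L$ has a string of length at most $n$. Take a bifix grammar for $L$. Replace $A\to a$ by the rules $A_d\to a$ for $1\le d\le n$. Replace $A\to BC$ by the rules $A_d\to B_{d-1}C_{d-1}$ for $2\le d\le n$. Use $S_n$ as the start symbol.

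Then $L(A_d)$ is a subset of $L(A)$ containing all its strings of length at most $d$. Heads and tails only shrink, so the new grammar is bifix. □

The nonrecursive bifix grammars can be listed effectively, since their heads and tails are computable finite sets.

For nonempty strings $\alpha,\beta$ of terminals and nonterminals, we write $A\to\alpha\cdot\beta$ for the CNF rule $A\to N_\alpha N_\beta$. Here $N_B=B$ for a nonterminal $B$. The other auxiliary symbols have the rules $N_a\to a$ and $N_{Z\gamma}\to N_ZN_\gamma$, where $Z$ is one symbol and $\gamma\ne\lambda$. Each auxiliary symbol has a single rule, so the bifix condition needs no checking there.

**Lemma 7** *Let $\kappa$ map the letters of an alphabet $\Gamma$ to different nonempty binary strings of equal length. Define a morphism by $\theta(c)=\kappa(c)\kappa(c)$. If $L\subseteq\Gamma^+$ has a bifix grammar, so does $\theta(L)$. In the rules for its start symbol, each head string begins, and each tail string ends, with some $\kappa(c)$.*

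*Proof.* Replace each rule $A\to c$ by $A\to\kappa(c)\cdot\kappa(c)$. Strings taken from left-apart heads differ at some position $i$. Their images therefore differ within the first half of the $i$-th code word. That half is retained when the head $\{c\}$ of a terminal rule becomes $\{\kappa(c)\}$. So heads remain left-apart. Tails are symmetric, and the last assertion is immediate. □

## 4. Main Results

### 4.1 Constructing and Verifying the Targets

Fix a nonempty CFL $K\subseteq\Delta^+$ and a grammar $G_K$ for it as in Proposition 2. Number all occurrences of terminals in its rules from $1$ to $m$.

Let $I=(g_0,g_1)$ be an instance. We work over the disjoint union

$$\Gamma=\Delta\cup X\cup Y\cup\{\langle,\ \#,\ \rangle\}.$$

**(1) Introducing tags**

For $b\in\{0,1\}$, a *tag of type $b$* is a string $\langle w^R\#g_b(w)\rangle$ with $w\in X^+$. These tags are generated from $T_b$ by the rules

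$$T_b\to\langle a\cdot M_b\,g_b(a)\rangle,\qquad M_b\to a\cdot M_b\,g_b(a),\qquad M_b\to\#\qquad(a\in X).$$

Some tag has both types if and only if $I$ has a solution.

**(2) Labelling the rules**

For $1\le i\le m$, let $C_i$ stand for the string $T_0^{i-1}T_1T_0^{m-i}$. In the rules of $G_K$, replace occurrence number $i$, of the letter $c$ say, by $C_i\,c\,C_i$. Put the dot after the first block $C_i$ of each resulting right-hand side. These rules and the tag rules form a grammar $G_I$, with the start symbol of $G_K$. Let $L_I=L(G_I)$.

Every string of $L_I$ is a sequence of *units*. A unit consists of a group of $m$ tags, a letter of $\Delta$, and another group of $m$ tags.

**Lemma 8** *If $I$ has no solution, then $G_I$ is bifix. If $I$ has a solution, then $K=\varphi^{-1}(L_I)$ for an injective morphism $\varphi$.*

*Proof.* Suppose there is no solution. The rules for $M_b$, and those for $T_b$, plainly have left-apart heads. Each of their tail strings contains exactly one $\#$. If one tail string is a suffix of another, they agree after $\#$. For the rule belonging to $a$, this part is $g_b(wa)$ for some $w\in X^*$, followed by $\rangle$ in the case of $T_b$. It is nonempty, and it determines $a$ by injectivity. So the tails are right-apart.

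Two rules for a nonterminal of $G_K$ have heads $L(C_i)$ and $L(C_j)$ with $i\ne j$. No tag is a proper prefix of another. Hence, if a string of one head were a prefix of a string of the other, the two would agree tag by tag. Their $i$-th tag would have both types, which is impossible. The symmetric argument applies to the last $m$ tags of the tails.

Now suppose that a tag $u$ has both types. Put $\varphi(c)=u^mcu^m$ for $c\in\Delta$. Since $u^m\in L(C_i)$ for every $i$, we have $\varphi(K)\subseteq L_I$. Conversely, erasing the letters outside $\Delta$ maps $L_I$ into $K$ and maps $\varphi(w)$ to $w$. So $\varphi$ is injective, and $\varphi(w)\in L_I$ implies $w\in K$. □

**(3) Marking a conjecture**

Let $H$ be any CNF grammar over $\Gamma$. A *core* is a string in $X^*\#Y^*$. A *core node* of a derivation tree is a nonterminal node whose yield is a core, and which has no parent whose yield is a core. Every leaf $\#$ lies below exactly one core node.

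In each derivation tree, enclose the yield of each core node between new symbols $\lhd_A$ and $\rhd$, where $A$ is the label of the node. The resulting strings are generated by a CFG $H^\bullet$ computable from $H$. To obtain it, record in each nonterminal whether its yield is in $X^+$, is in $Y^+$, is a core, or is none of these. The record of a node is determined by those of its children, so the marks can be inserted in the rules.

**(4) Verification algorithm VA**

Take the rules of $G_I$ as written above, without dots or auxiliary symbols, and replace each $A\to\gamma$ by $A\to[\gamma]$. This gives a parenthesis grammar $\hat G_I$. Let $e$ erase all symbols outside $\Gamma$. Then

$$e(L(\hat G_I))=L_I,\qquad e(L(H^\bullet))=L(H).$$

> **Input:** an instance $I$ and a CFG $H$ over $\Gamma$.
>
> **Procedure:** Reject if $\lambda\in L(H)$. Otherwise convert $H$ to CNF and construct $H^\bullet$. Enumerate the nondeterministic finite transducers $\tau$, and accept on finding one such that
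>
> (V1) whenever a transition reads $u$ and writes $v$, we have $e(u)=e(v)$;
>
> (V2) $L(H^\bullet)$ is contained in the domain of $\tau$;
>
> (V3) $\tau(L(H^\bullet))=L(\hat G_I)$.

Each test is decidable. (V1) is a finite check. (V2) is the inclusion of a CFL in a regular language. For (V3), compute a CFG for the left-hand side and use Proposition 3. The search itself need not terminate.

### 4.2 The Correctness of VA and the Lower Bound

**Lemma 9** *If VA accepts $(I,H)$, then $L(H)=L_I$, whether or not $I$ has a solution.*

*Proof.* By (V1) and (V2), $e(\tau(L(H^\bullet)))=e(L(H^\bullet))=L(H)$. By (V3), the same set equals $L_I$. □

For the converse, we show that in any grammar for $L_I$ the marks reveal the types of the tags. In a marked string, a tag appears as

$$\langle\,x\ \lhd_A\ v\ \rhd\ y\,\rangle,$$

where $v$ is a core, $x\in X^*$ and $y\in Y^*$. Call $(x,A,y)$ its *signature*.

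**Lemma 10** *Suppose that $I$ has no solution, $H$ is in CNF, and $L(H)=L_I$. Then only finitely many signatures occur in $L(H^\bullet)$, and the signature of a tag determines its type.*

*Proof.* Let $d$ be the largest length of a string $g_b(a)$ with $a\in X$. Injective morphisms erase no letter, so every tag $\langle p\#q\rangle$ satisfies

$$\lg(p)\le\lg(q)\le d\lg(p).\tag{$*$}$$

For each nonterminal $A$ that derives a core, fix one such core $x_A\#y_A$. Likewise, for each nonterminal, fix a derived string in $\Gamma^*\langle X^*$ and one in $Y^*\rangle\Gamma^*$, whenever these exist. Let $s$ bound the lengths of all the fixed strings.

Consider a core node $\nu$ whose tag has signature $(x,A,y)$. Replace its subtree by one yielding $x_A\#y_A$. The resulting string is in $L(H)=L_I$, so

$$\langle xx_A\#y_Ay\rangle\tag{$**$}$$

is a tag. By $(*)$, we have $\lg(x)\le\lg(y)+s$ and $\lg(y)\le d(\lg(x)+s)$.

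The node $\nu$ is not the root, because strings of $L_I$ begin with $\langle$. There are two cases.

- Suppose its sibling is on the left. The sibling's yield is not in $X^+$, since the parent would then yield a core. Hence this yield ends with $\langle x$. Replace it also, by the fixed string in $\Gamma^*\langle X^*$ for the sibling's label. We obtain a tag $\langle x'x_A\#y_Ay\rangle$ with $\lg(x')\le s$. By $(*)$, $\lg(y)\le2ds$.
- Suppose its sibling is on the right. Then the sibling's yield begins with $y\rangle$. The corresponding replacement gives a tag $\langle xx_A\#y_Ay'\rangle$ with $\lg(y')\le s$. By $(*)$, $\lg(x)\le2s$.

In both cases $x$ and $y$ have length at most $3ds$. This proves the first assertion.

Since $I$ has no solution, each tag has a unique type. In every string of $L_I$, each group of $m$ tags contains exactly one tag of type $1$. The replacement at $\nu$ alone changes only one tag and gives another string of $L_I$, so it cannot change the type of that tag. The original tag therefore has the type of $(**)$, which depends only on $(x,A,y)$. □

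**Lemma 11** *If $I$ has no solution and $L(H)=L_I$, then VA accepts $(I,H)$.*

*Proof.* We describe a transducer $\tau$. It copies the letters of $\Gamma$, deletes the marks and inserts parentheses, so (V1) holds.

At the beginning of each unit, $\tau$ guesses an occurrence number $i$. It checks that the $2m$ tags of the unit have the types prescribed by $C_iC_i$. By Lemma 10, a finite table of signatures suffices for this check. It writes $[$ before the unit if occurrence $i$ begins its right-hand side in $G_K$. It writes $]$ after the unit if occurrence $i$ ends that right-hand side.

A tag of type $b$ belonging to $w=a_1\cdots a_k$ is rewritten as

$$[\langle a_k\,[a_{k-1}\cdots[a_1\,[\#]\,g_b(a_1)]\cdots g_b(a_{k-1})]\,g_b(a_k)\rangle].$$

To do so, $\tau$ writes $[$ before $\langle$, before each letter of $X$ except the first, and before $\#$. It guesses a factorization of the part in $Y^+$ into strings $g_b(a)$. This factorization is unique because $g_b$ is injective. It writes $]$ after $\#$, after each factor except the last, and after $\rangle$.

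Take any $v\in L(H^\bullet)$ and any $G_I$-derivation of $e(v)$. The types of the tags force each guess $i$ to be the occurrence that produced the unit. Every right-hand side of $G_K$ begins and ends with a terminal, so the parentheses of its rules stand exactly where $\tau$ puts them. Thus $\tau$ has exactly one output on $v$, namely the string given by the same derivation in $\hat G_I$. This proves (V2). Every string of $L_I$ is $e(v)$ for some such $v$, so (V3) holds as well. □

These lemmas give the first main theorem.

**Theorem 12** *Let $\mathcal H$ be an r.e. set of CFGs that contains a grammar for every language in $\mathcal B$. For every $\lambda$-free CFL $K$, there are $H\in\mathcal H$ and an injective morphism $\psi$ with $K=\psi^{-1}(L(H))$. In particular, some member of $\mathcal H$ generates a hardest CFL.*

*Proof.* We may assume that $K$ is infinite: add $c^+$ for a new letter $c$, and restrict $\psi$ afterwards.

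For each instance $I$, compute a coding $\theta_I$ of its alphabet $\Gamma$ as in Lemma 7. Call $I$ *confirmed* if, for some $H\in\mathcal H$, VA accepts $I$ together with the grammar computed for $\theta_I^{-1}(L(H))$. The confirmed instances are r.e.

Let $I$ be unsolvable. By Lemmas 7 and 8, $\theta_I(L_I)\in\mathcal B$. Some $H\in\mathcal H$ generates this language, and then $\theta_I^{-1}(L(H))=L_I$. By Lemma 11, $I$ is confirmed.

The unsolvable instances are not r.e., so some solvable instance $I$ is confirmed too. By Lemma 9, $\theta_I^{-1}(L(H))=L_I$ for some $H\in\mathcal H$. Take $\varphi$ from Lemma 8 and put $\psi=\theta_I\circ\varphi$. For the last assertion, choose $K$ by Proposition 1. □

We now pass to learners. Nothing is assumed about a learner's behaviour outside $\mathcal B$, so the hard conjectures must be produced on targets in $\mathcal B$.

**Theorem 13** *Suppose that a learner with CFG conjectures learns $\mathcal B$, as every learner for $\mathcal D$ does. For every $t\ge1$, there is a finite target in $\mathcal B$ on which it conjectures at least $t$ different hardest CFLs.*

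*Proof.* By induction on $t\ge0$, we construct a finite language $F$ and a finite initial part $\rho$ of the run on $F$ with two properties.

(a) Every conjecture in $\rho$ has received a counterexample in $\rho$, and these conjectures include $t$ different hardest languages.

(b) $F$ has a bifix grammar in which every head string and every tail string of a rule for the start symbol contains a $1$.

For $t=0$, take both $F$ and $\rho$ empty. Given $F$ and $\rho$, choose $l\ge1$ greater than the lengths of all strings in $F$ and all strings queried or returned in $\rho$. Let $\theta$ be the coding of Lemma 7 given by

$$\kappa(c)=0^l\,1\,c\,0^l\qquad(c\in\{0,1\}).$$

For $L\in\mathcal B$, put $L'=F\cup\theta(L)$.

*The language $L'$ is in $\mathcal B$ and satisfies (b).* Take the grammars for $F$ and $\theta(L)$, with disjoint nonterminals and no useless rules. Give a new start symbol the rules of both old start symbols. The head and tail strings coming from $F$ are shorter than $l$ and contain a $1$. For $\theta(L)$, the head strings begin with $0^l$ and the tail strings end with $0^l$. So the combined grammar is bifix. It satisfies (b) because each $\kappa(c)$ contains a $1$.

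*The run on $L'$ begins with $\rho$.* The languages $L'$ and $F$ agree on strings shorter than $l$. Hence the membership answers and least counterexamples in $\rho$ are unchanged.

Call a conjecture *fresh* if it agrees with $F$ on all strings shorter than $l$. This is decidable. By (a), a fresh conjecture differs in language from every conjecture in $\rho$.

Let $E$ range over the nonempty binary languages given by nonrecursive bifix grammars. For every fresh conjecture $H$ in the run on $E'$, put a grammar for $\theta^{-1}(L(H))$ into a set $\mathcal H$. Equality of a CFL with a given finite set is decidable, so these runs can be simulated. Thus $\mathcal H$ is r.e.

*The set $\mathcal H$ covers $\mathcal B$.* For $L\in\mathcal B$, the run on $L'$ reaches a conjecture $H$ with $L(H)=L'$. It is fresh, and $\theta^{-1}(L(H))=L$. Let $n$ bound the lengths of the strings queried or returned before this conjecture. By Lemma 6, choose $E$ agreeing with $L$ up to length $n$. Then $E'$ agrees with $L'$ up to length $n$, so the run on $E'$ also reaches $H$.

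By Theorem 12, the run on some $E'$ contains a fresh conjecture $H$ for which $\theta^{-1}(L(H))$ is hardest. Then $L(H)$ is hardest too. Being fresh, $H$ comes after $\rho$. A hardest language is not regular, so $L(H)\ne E'$ and $H$ receives a counterexample. Replace $F$ by $E'$, and extend $\rho$ through this counterexample. Properties (a) and (b) now hold for $t+1$. □

## 5. Relationships to Other Families of Conjectures

We first determine which families closed under inverse morphisms can hold the conjectures.

**Corollary 14** *Let $\mathcal C$ be a family of CFLs closed under inverse morphisms, and let $t\ge0$. For learners with CFG conjectures, the following are equivalent.*

1. *Some learner learns $\mathcal B$ with at most $t$ conjectures outside $\mathcal C$ on each target in $\mathcal B$.*
2. *Some polynomial-time learner learns $\mathcal D$ with all conjectures in $\mathcal C$.*
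3. *$\mathcal C$ contains every $\lambda$-free CFL.*

*Proof.* Under 1, Theorem 13 with $t+1$ puts a hardest language in $\mathcal C$, which gives 3. Under 3, the algorithm LA of Ref. 17) gives 2. Finally, 2 implies 1 by Lemma 5. □

**Example 1** All targets in $\mathcal B$ are unambiguous. The unambiguous CFLs are closed under inverse morphisms (Ref. 6)), and they omit some $\lambda$-free CFLs. So every learner for $\mathcal B$ makes unboundedly many inherently ambiguous conjectures.

**Example 2** All targets in $\mathcal B$ are recognizable in quadratic time (Ref. 4)). For $c\ge1$, the CFLs recognizable in time $O(n^c)$ are closed under inverse morphisms. So a learner for $\mathcal B$ can keep its conjectures within this time bound if and only if every CFL meets it. The same holds for logarithmic space.

**Corollary 15** *If $L_0$ is a CFL and $L\preceq L_0$ for every $L\in\mathcal B$, then $L_0$ is hardest.*

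*Proof.* Apply Theorem 12 to the grammars computed for $\varphi^{-1}(L_0)$, where $\varphi$ ranges over all morphisms on $\{0,1\}^*$. □

To locate the limits of these results, we use a pumping argument in the spirit of Lemma 14 of Ref. 17). For a set $Z$ of pairs of natural numbers, the *rows* are the sets $\{j\mid(i,j)\in Z\}$, and the *columns* are defined symmetrically. Call $Z$ *tame* if it has an infinite row, or has an infinite column, or has a uniform bound on $|j-j'|$ for $j,j'$ in a common row.

**Lemma 16** *If $L$ is c-deterministic and $\alpha,\beta$ are nonempty strings, then $Z=\{(i,j)\mid\alpha^i\beta^j\in L\}$ is tame.*

*Proof.* Suppose that all rows and columns are finite. Let $(i,j),(i,j')\in Z$ with $j<j'$. It suffices to show that, once $i$ exceeds a constant, the difference $j'-j$ also occurs in an earlier row.

Colour the positions between the letters of $\alpha^i\beta^j$, including the two ends. Position $r$ gets colour $(0,\ r\bmod\lg(\alpha))$ if $r\le i\lg(\alpha)$, and colour $(1,\ r\bmod\lg(\beta))$ otherwise.

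Take a derivation tree for this string in a c-deterministic grammar. Descend from the root, always to a child of longest yield. Each step shortens the yield by at most a constant factor. For large $i$, the path therefore contains two nodes with different yields, the same label $A$, equally coloured left ends, and equally coloured right ends. They give derivations

$$S\Rightarrow^*xAz,\qquad A\Rightarrow^*vAy,\qquad A\Rightarrow^*w.$$

By the colouring, there are $p,q\ge0$, not both zero, such that

$$xv^hwy^hz=\alpha^{i+(h-1)p}\beta^{j+(h-1)q}\qquad(h\ge0).$$

Finiteness of rows and columns forces $p,q>0$. So $xv$ is a prefix of $\alpha^i$, and $yz$ is a suffix of $\beta^j$.

It follows that $\alpha^i\beta^{j'}=xvw'yz$ for a nonempty $w'$. By c-determinism, $w'\in L(A)$. Both $xwz$ and $xw'z$ are in $L$, so $(i-p,j-q)$ and $(i-p,j'-q)$ are in $Z$. □

Let $K_0=\{0^i1^j\mid1\le i\le j\le2i\}$. Its set of exponent pairs is not tame. If $K_0=\varphi^{-1}(L)$, then $\varphi$ erases neither letter, so Lemma 16 shows that $L$ is not c-deterministic. Hence no c-deterministic language is hardest.

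**Theorem 17** *Let $O$ be an oracle. Some learner with oracle $O$ and CFG conjectures learns $\mathcal D$ without conjecturing a hardest language on any target in $\mathcal D$ if and only if the halting problem is decidable relative to $O$.*

*Proof.* If the halting problem is undecidable relative to $O$, then by Proposition 4 the unsolvable instances are not r.e. relative to $O$. The proofs of Theorems 12 and 13 apply with every enumeration taken relative to $O$.

Conversely, a CNF grammar fails to be c-deterministic exactly when it has a *violation*: a derivation $S\Rightarrow^*xAz$ and a nonempty $y\notin L(A)$ with $xyz\in L(S)$. Violations can be searched for, so the halting oracle decides c-determinism. The learner proposes the c-deterministic CNF grammars one after another. □

Derivatives are the operation on which c-determinism is based, and the example in Section 1 exposes a union by a derivative. They cannot replace inverse morphisms in our theorems.

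**Theorem 18** *There is a decidable set $\mathcal H$ of CFGs covering $\mathcal D$ such that $K_0$ is not a derivative of $L(H)$ for any $H\in\mathcal H$. Hence some learner for $\mathcal D$ never conjectures a language that has $K_0$ as a derivative.*

*Proof.* Let $\mathcal H$ consist of the CNF grammars in which $Z_A=\{(i,j)\mid0^i1^j\in L(A)\}$ is tame for every nonterminal $A$. By Parikh's theorem, $Z_A$ is effectively semilinear. Tameness is then a sentence of Presburger arithmetic, so $\mathcal H$ is decidable.

A c-deterministic grammar without useless symbols remains c-deterministic when any nonterminal is made the start symbol. So $\mathcal H$ covers $\mathcal D$ by Lemma 16, and a learner can propose its members in turn.

Suppose that $H\in\mathcal H$ and $x\backslash L(H)/z=K_0$. Consider a tree for $xyz$ with $y\in K_0$. If $x\ne\lambda$, the path to the last letter of $x$ has length bounded independently of $y$. Otherwise two nodes on it would have the same label $A$ and cover the same letters of $x$ and of $z$. They would give $A\Rightarrow^*Av$ for a nonempty factor $v$ of $y$. Repeating $v$ would stay inside $K_0$, which is impossible. If $z\ne\lambda$, the path to its first letter is bounded in the same way.

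Every maximal subtree lying within $y$ is either the whole tree or has its parent on one of these paths. So the number of such subtrees is bounded. Thus $K_0$ is a finite union of nonempty products $L(A_1)\cdots L(A_k)$.

In such a product, each $L(A_r)$ is contained in $0^*1^*$, and $Z_{A_r}$ has finite rows and columns. By tameness, its rows have bounded size. An infinite factor must contain a string with both letters, so at most one factor is infinite. Consequently the rows of $K_0$ have bounded size. But row $i\ge1$ has $i+1$ elements, a contradiction. □

*Note.* It also matters that conjectures are written as CFGs. For a CNF grammar $G$, consider the program that accepts $w$ when $w\in L(G)$ and a fixed search finds no violation within $\lg(w)$ steps. Its language is $L(G)$ if $G$ is c-deterministic, and is finite otherwise. These programs cover $\mathcal D$, and none accepts a hardest language.

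## 6. Conclusion

We have determined, up to inverse morphism, which context-free conjectures are needed to learn c-deterministic grammars in CNF. The algorithm of Shirakawa and Yokomori is allowed every $\lambda$-free CFL. No smaller family closed under inverse morphisms suffices, even with unlimited time, least counterexamples, and any fixed number of exceptional conjectures. The cause lies in the languages themselves: an r.e. set of CFGs cannot cover even the bifix languages without generating a hardest CFL.

Two questions are not settled here. The learner with a halting oracle in Theorem 17 works by enumeration, and we do not know whether it can manage with polynomially many queries of polynomial size. We also do not know which conjectures are needed for the congruential grammars of Refs. 3) and 12), to which our tag construction does not appear to apply.
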